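# THE COST OF SELECTING AMONG META-LEARNED SUBSPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-subspace meta-learning represents heterogeneous tasks by $K$ subspaces of dimension $m$, and fits a new task in the subspace with the lowest loss on its $N$ training examples. This selection is unstable when two subspaces are almost tied. For fixed subspaces it can cost order $N^{-1/2}$ in excess risk, and the existing $1/N$ guarantee is stated under margin and stability assumptions. In this paper, we ask how much of this cost is removed by meta-training itself. For linear predictors with losses such as the squared or logistic loss, we show that the worst-case cost for optimally learned subspaces is

$$\Theta\left(\min\left\{N^{-1/2},\ (Km/N^2)^{1/3}\right\}\right)$$

for all $K\ge2$, $m\ge1$ and $N\ge1$. The upper bound is dimension-free, also controls the generalization gap, and assumes only boundedness of the tasks. The lower bound holds for every choice of subspaces and every base learner that returns a bounded model in their union. When tasks share their inputs, learned centroids achieve $\mathcal O(K/N)$, while two learned lines can still cost $N^{-2/3}$. We also give a randomized procedure that brings arbitrary subspaces to the optimal rate without global optimization.

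## 1 INTRODUCTION

A learner that has solved many related tasks should need few examples for the next one. *Meta-learning* formalizes this by fitting an inductive bias to a distribution of tasks (Baxter, 2000). The bias may be a shared initialization (Finn et al., 2017) or, for heterogeneous tasks, a set of cluster centroids (Zhou et al., 2021).

The MUSML algorithm (Anonymous, n.d.) uses a union of $K$ subspaces of dimension $m$. Its base learner fits a task in each subspace and keeps the fit with the smallest training loss. That paper states an $\mathcal O(K\sqrt m/N)$ bound on the generalization gap. It assumes that the fits are stable and that the best subspace wins by a positive margin, and its argument treats one fixed subspace at a time.

The selection step is a separate source of error. If the risks of two subspaces differ by about $N^{-1/2}$, the training set cannot tell which is better. For this reason, every rule that selects from a given dictionary has worst-case excess risk of order at least $N^{-1/2}$ (Juditsky et al., 2008). In meta-learning, however, the dictionary is optimized for the same task distribution on which it is used.

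In this paper, we study whether this optimization makes selection easier. Suppose that many tasks are nearly tied between two subspaces. A small random tilt of the subspaces then lowers the average risk, because each tied task can take whichever subspace moved in its favor. Optimal subspaces therefore cannot have many costly ties. We quantify this effect and find that the resulting exponent of $N$ is $2/3$.

Our contributions are as follows:

(i) We prove that meta-learned subspaces have task-averaged generalization gap and excess risk $\mathcal O(\min\{N^{-1/2},(Km/N^2)^{1/3}\})$. No margin, stability or realizability assumption is used.

(ii) We prove a lower bound that matches in $K$, $m$ and $N$ up to a constant factor. We also separate subspaces from centroids.

(iii) We give a procedure that attains this rate relative to any initial subspaces, using a number of tasks that does not depend on the dimension.

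**Notations:** Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean norm. $\mathbb B$ is the closed unit ball of $\mathbb R^d$, $\mathbf e_i$ is the $i$th coordinate vector, and $u_+=\max\{u,0\}$. The letter $C$ denotes constants that depend only on the loss and may change from line to line.

## 2 RELATED WORK

Guarantees for representation learning with general Lipschitz losses have a within-task term of order $N^{-1/2}$ (Maurer et al., 2016). Faster rates are known for regression tasks that lie in a single subspace (Tripuraneni et al., 2021) or come from finitely many separated models (Kong et al., 2020). Aliakbarpour et al. (2024) and Alon et al. (2024) ask how many examples per *meta-training* task are needed to find a good class. We study what a good class costs on a *new* task.

The obstruction caused by non-convex classes goes back to Lee et al. (1998). It can be avoided by combining models, which leaves the class (Tsybakov, 2003; Juditsky et al., 2008). It can also be avoided by assuming that the target is far from having two best approximations (Mendelson, 2008). We keep plain empirical risk minimization and derive an averaged substitute for this assumption from optimality of the class.

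The closest idea comes from quantization. Optimal $K$-means codebooks put no mass on their cell boundaries (Graf & Luschgy, 2000), and Levrard (2018, Proposition 4) bounds the mass near those boundaries. Our result for centroids follows from an inequality of that kind. Its proof translates a centroid and uses a metric common to all tasks, and neither step is available in our main setting. We also use the leave-one-out bound of Gonen & Shalev-Shwartz (2018) and the standard peeling technique (Bartlett et al., 2005). Breaking near-ties by random perturbation is familiar from online learning (Kalai & Vempala, 2005).

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

A task $\tau\sim p(\tau)$ is a distribution of examples $(\mathbf x,y)$. Different tasks may have different input distributions. The risk of a model $\mathbf w$ is $L_\tau(\mathbf w)=\mathbb E\,\ell(\mathbf w^\top\mathbf x,y)$, and $\hat L_\tau(\mathbf w)$ is its average loss on $N$ i.i.d. training examples.

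Let $\mathcal S=(\mathbb S_1,\dots,\mathbb S_K)$ consist of $K\ge2$ linear subspaces of $\mathbb R^d$ of dimension $m$. Let $\mathbf S_k\in\mathbb R^{d\times m}$ be an orthonormal basis of $\mathbb S_k$, and let $\mathbf P_k=\mathbf S_k\mathbf S_k^\top$. As in the analysis of MUSML, the combination weights are bounded, so the available models are $U(\mathcal S)=\mathbb B\cap\bigcup_k\mathbb S_k$. The base learner returns

$$\hat{\mathbf w}_\tau\in\arg\min_{\mathbf w\in U(\mathcal S)}\hat L_\tau(\mathbf w).\tag{1}$$

Throughout, ties are broken by arbitrary measurable rules. Averaging over tasks and training sets, define

$$\hat{\mathcal R}(\mathcal S)=\mathbb E\,\hat L_\tau(\hat{\mathbf w}_\tau),\qquad \mathcal A(\mathcal S)=\mathbb E\min_{\mathbf w\in U(\mathcal S)}L_\tau(\mathbf w),\qquad \mathcal R(\mathcal S)=\mathbb E\,L_\tau(\hat{\mathbf w}_\tau).$$

These are the training loss, the oracle risk and the validation loss. The last is the objective of MUSML. They satisfy $\hat{\mathcal R}\le\mathcal A\le\mathcal R$. We write

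$$\mathrm{gap}(\mathcal S)=\mathcal R(\mathcal S)-\hat{\mathcal R}(\mathcal S),\qquad \mathcal A^*=\min_{\mathcal S}\mathcal A(\mathcal S),\qquad \rho=\min\left\{\frac1{\sqrt N},\left(\frac{Km}{N^2}\right)^{1/3}\right\}.$$

The second term in $\rho$ attains the minimum exactly when $N\ge(Km)^2$.

### 3.2 TILTING THE SUBSPACES TOWARD EACH OTHER

Let $\mathbf Z_{kl}\in\mathbb R^{m\times m}$ be independent matrices of i.i.d. standard Gaussians. The *tilt* $\mathcal S'$ of $\mathcal S$ consists of the column spaces of

$$\mathbf S_k'=\mathbf S_k+t\,(\mathbf I-\mathbf P_k)\sum_{l=1}^K\mathbf S_l\mathbf Z_{kl},\qquad t=(KmN)^{-1/3}.\tag{2}$$

Since $\mathbf S_k^\top\mathbf S_k'=\mathbf I$, these subspaces have dimension $m$.

The following heuristic explains the choice of $t$. A tilt costs about $t^2Km$ in risk. Consider a task that is tied between two models whose predictions differ by about $a$. The tilt separates their risks by at least about $ta^2$, while the sampling noise is $a/\sqrt N$. Ties with $a\ge1/(t\sqrt N)$ therefore gain as much from the tilt as they lose to noise, and optimality limits their total cost to about $t^2Km$. The remaining ties cost at most $1/(tN)$. The choice in (2) balances these two terms.

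### 3.3 THEORETICAL ANALYSIS

**Assumption 1.** (i) $\|\mathbf x\|\le1$ in every task. (ii) For every label $y$, $\ell(\cdot,y)$ is twice differentiable on $[-1,1]$, with $|\ell|\le G$, $|\ell'|\le G$ and $0<\lambda\le\ell''\le\beta$, where $G\ge1$.

This covers the logistic loss and the squared loss with bounded labels. The tasks need not be close to any union of subspaces. Proofs are given in the Appendix.

**Theorem 1.** *Under Assumption 1, there is a constant $C_0=C_0(G,\lambda,\beta)$ such that, for every task distribution and every $\mathcal S$,*

$$\mathrm{gap}(\mathcal S)\le C_0\sqrt{\rho\,\big(\rho+\mathcal A(\mathcal S)-\mathcal A^*\big)}.\tag{3}$$

*If $N\ge(Km)^2$, then, with the expectation taken over the tilt (2),*

$$\mathrm{gap}(\mathcal S)\le C_0\sqrt{\rho\,\big(\rho+(\mathcal A(\mathcal S)-\mathbb E\mathcal A(\mathcal S'))_+\big)}.\tag{4}$$

Thus subspaces whose gap is much larger than $\rho$ are suboptimal, and a random tilt improves them. The theorem applies to each of the three natural meta-objectives.

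**Corollary 1.** *Under Assumption 1, suppose that $\mathcal S$ minimizes $\mathcal R$, $\hat{\mathcal R}$ or $\mathcal A$ up to an additive error $\delta\ge0$. Then*

$$\mathrm{gap}(\mathcal S)\le C(\rho+\sqrt{\rho\delta}),\qquad \mathcal R(\mathcal S)\le\mathcal A^*+\delta+C(\rho+\sqrt{\rho\delta}).$$

The coefficient of $\mathcal A^*$ is one. The next theorem shows that the rate cannot be improved, even with complete knowledge of $p(\tau)$.

**Theorem 2.** *Let $\ell(u,y)=\frac12(u-y)^2$ and $y\in\{-2,2\}$. For all $K\ge2$, $m\ge1$, $N\ge1$ and $d\ge Km$, there is a task distribution satisfying Assumption 1 with the following property. For every $\mathcal S$ and every possibly randomized base learner that maps $N$ examples to a model $\tilde{\mathbf w}\in U(\mathcal S)$,*

$$\mathbb E\,L_\tau(\tilde{\mathbf w})\ge\mathcal A^*+\rho/40000.$$

*In particular, every minimizer of $\hat{\mathcal R}$ or $\mathcal A$ has $\mathrm{gap}(\mathcal S)\ge\rho/40000$.*

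The bound covers early stopping, regularization and selection by cross-validation, provided the output lies in $U(\mathcal S)$. For this loss and $d\ge Km$, the two theorems give

$$\sup_{p(\tau)}\Big[\inf_{\mathcal S}\mathcal R(\mathcal S)-\min_{\mathcal S}\mathcal A(\mathcal S)\Big]=\Theta(\rho),$$

with absolute constants. The worst-case cost depends on $K$ and $m$ only through the total number $Km$ of basis vectors. A single subspace costs $\mathcal O(m/N)$ by Lemma 1, so adding a second subspace changes the exponent of $N$.

Next, we compare subspaces with centroids. The comparison also shows that the exponent $2/3$ persists when all tasks have the same inputs.

**Theorem 3.** *Let $\ell(u,y)=\frac12(u-y)^2$, $|y|\le2$ and $\|\mathbf x\|\le1$. Suppose that all tasks share one input distribution and that $\mathbb E[y\mid\mathbf x]=\mathbf w_\tau^\top\mathbf x$ with $\mathbf w_\tau\in\mathbb B$.*

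*(i) Replace $U(\mathcal S)$ in (1) by $K$ centroids in $\mathbb B$ that minimize the oracle risk. Then the generalization gap, and hence the excess over their oracle risk, is $\mathcal O(K/N)$.*

*(ii) For $K=d=2$, $m=1$ and every $N$, there is such a task distribution on which every $\mathcal S$ and every base learner with output in $\mathbb S_1\cup\mathbb S_2$ has risk at least $\mathcal A^*+N^{-2/3}/20000$.*

Each family is compared here with its own oracle. Subspaces approximate the tasks at least as well as centroids, but their oracle is harder to match.

### 3.4 ATTAINING THE RATE WITHOUT GLOBAL OPTIMIZATION

Meta-training is non-convex, so $\delta$ in Corollary 1 may be large. Inequality (4) offers a way around this. The gap can be estimated from tasks, and whenever it is large, a tilt lowers the expected oracle risk. Algorithm 1 uses this to post-process any subspaces, such as those returned by MUSML. It is needed only when $N\ge(Km)^2$, since otherwise every $\mathcal S$ has gap $\mathcal O(\rho)$.

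**Algorithm 1** Tilt until validation matches training.

**Require:** initial subspaces $\mathcal S_0$, batch size $n=\lceil8G^2\rho^{-2}\log(12G/\rho^2)\rceil$;

1. set $\mathcal S=\mathcal S_0$;
2. sample $n$ new tasks, each with $N$ training examples and one validation example;
3. solve (1) for each task, and let $\hat g$ be the average validation loss minus the average training loss;
4. **if** $\hat g\le(2C_0+1)\rho$, **return** $\mathcal S$;
5. replace $\mathcal S$ by an independent tilt (2), orthonormalize the bases, and go to step 2.

**Theorem 4.** *Let Assumption 1 hold and $N\ge(Km)^2$. In expectation, Algorithm 1 runs for $\mathcal O(1/\rho)$ rounds and uses $\mathcal O(\rho^{-3}\log(2/\rho))$ tasks. Its output satisfies*

$$\mathbb E\,\mathrm{gap}(\mathcal S)\le C\rho,\qquad \mathbb E\,\mathcal R(\mathcal S)\le\mathcal A(\mathcal S_0)+C\rho.$$

Each task requires only $K$ convex problems in $m$ variables.

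## 4 EXAMPLES

Two examples show that the improvement over $N^{-1/2}$ can fail if the subspaces are not learned or if the model is nonlinear in $\mathbf w$.

Let $\mathbf x$ be uniform on $\{\mathbf e_1,\mathbf e_2\}$, let $y\in\{-2,2\}$ have conditional mean $\mathbf w_\tau^\top\mathbf x$, and use the squared loss. Then

$$L_\tau(\mathbf w)=L_\tau(\mathbf w_\tau)+\tfrac14\|\mathbf w-\mathbf w_\tau\|^2.\tag{5}$$

Take two equally likely tasks $\mathbf w_\tau=(a\pm\varepsilon,a\mp\varepsilon)$, with $a=1/24$ and $\varepsilon=1/(48\sqrt N)$.

**Fixed subspaces.** Let the subspaces be the coordinate axes. Choosing the worse axis costs at least $a\varepsilon$. By Lemma 5, every base learner does so with average probability at least $1/4$. Its risk therefore exceeds $\mathcal A(\mathcal S)$ by at least $a\varepsilon/4=\Omega(N^{-1/2})$.

**Nonlinear models.** Let the prediction be $\psi(\mathbf w)^\top\mathbf x$, where

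$$\psi(\mathbf w)=\big((w_1^2-w_2^2)_+^3,\ (w_2^2-w_1^2)_+^3\big).$$

This map is twice continuously differentiable and takes values in the union of the axes. It maps the segment from $\mathbf 0$ to $\mathbf e_i$ onto itself, so the coordinate axes minimize the oracle risk. The same argument now gives excess risk $\Omega(N^{-1/2})$ for *every* choice of subspaces. Hence Theorem 1 does not extend to all smooth nonlinear models.

## 5 CONCLUSION

We determined the worst-case cost of selecting among meta-learned subspaces for linear predictors. Optimizing the subspaces improves the classical $N^{-1/2}$ rate to $(Km/N^2)^{1/3}$ once $N\ge(Km)^2$, and gives no improvement in worst-case order before that point. A $1/N$ rate requires further assumptions on the tasks or a base learner that leaves the union. The guarantees are averages over tasks, and the hard task distributions depend on $N$.

## REFERENCES

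M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. In *COLT*, 2024.

Y. Alon, S. Hanneke, S. Moran, and U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.

Anonymous. Multi-subspace structured meta-learning. Manuscript under double-blind review, n.d.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 2005.

J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. In *ICML*, 2017.

A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. *JMLR*, 2018.

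S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

A. Juditsky, P. Rigollet, and A. Tsybakov. Learning by mirror averaging. *Annals of Statistics*, 2008.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. In *ICML*, 2020.

W. S. Lee, P. Bartlett, and R. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 1998.

C. Levrard. Quantization/clustering: When and why does $k$-means work? arXiv:1801.03742, 2018.

A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

S. Mendelson. Obtaining fast error rates in nonconvex situations. *Journal of Complexity*, 2008.

N. Tripuraneni, C. Jin, and M. Jordan. Provable meta-learning of linear representations. In *ICML*, 2021.

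A. Tsybakov. Optimal rates of aggregation. In *COLT*, 2003.

P. Zhou, Y. Zou, X. Yuan, J. Feng, C. Xiong, and S. Hoi. Task similarity aware meta learning: Theory-inspired improvement on MAML. In *UAI*, 2021.

## APPENDIX

## A PROOF OF THEOREM 1 AND COROLLARY 1

Symmetrization and contraction (see Bartlett & Mendelson, 2002) give $\mathbb E\sup_{\mathbb B}(L_\tau-\hat L_\tau)\le2G/\sqrt N$. This proves (3) when $N<(Km)^2$.

Assume from now on that $N\ge(Km)^2$. Since $\mathcal A(\mathcal S')\ge\mathcal A^*$, it suffices to prove (4). In this range,

$$t^2Km=\frac1{tN}=\rho,\qquad \frac{Km}N\le\rho,\qquad K\le t^{-2}.\tag{6}$$

Fix a task and write $L,\hat L$ for $L_\tau,\hat L_\tau$. On $\mathbb B$, the function $L$ is $\beta$-smooth and $\|\nabla L\|\le G$. It is also $\lambda$-strongly convex in the seminorm $\|\mathbf w\|_\tau=(\mathbb E(\mathbf w^\top\mathbf x)^2)^{1/2}$.

Let $\mathbf w_k$ and $\hat{\mathbf w}_k$ minimize $L$ and $\hat L$, respectively, over $\mathbb B\cap\mathbb S_k$. Choose them so that $\hat{\mathbf w}_\tau=\hat{\mathbf w}_{\hat k}$ for some index $\hat k$. For this task, relabel the subspaces so that $L(\mathbf w_1)$ is smallest. Define

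$$\Delta_k=L(\mathbf w_k)-L(\mathbf w_1),\qquad \xi_k=(L-\hat L)(\mathbf w_k)-(L-\hat L)(\mathbf w_1),$$

$$\mathbf g_k=(\mathbf I-\mathbf P_k)\nabla L(\mathbf w_k),\qquad s_k=\|\mathbf w_k\|\Big(\sum_{l}\|\mathbf P_l\mathbf g_k\|^2\Big)^{1/2},$$

$$\Gamma=\max_{k\ge2}\Big(\frac t2\max\{s_1,s_k\}-\Delta_k\Big)_+.$$

We will show that $\Gamma$ bounds the gain from a tilt from below and controls the cost of selection from above.

### A.1 ESTIMATION WITHIN A SUBSPACE

The first lemma follows the argument of Gonen & Shalev-Shwartz (2018).

**Lemma 1.** *The variable $E_k=[L(\hat{\mathbf w}_k)-L(\mathbf w_k)]+[\hat L(\mathbf w_k)-\hat L(\hat{\mathbf w}_k)]$ is nonnegative, and $\mathbb EE_k\le4G^2m/(\lambda N)$.*

*Proof.* Both brackets are nonnegative by definition. Take $n$ i.i.d. examples with losses $\ell_i(\mathbf w)=\ell(\mathbf w^\top\mathbf x_i,y_i)$. Let $\mathbf z_i=\mathbf P_k\mathbf x_i$, $\mathbf H=\sum_i\mathbf z_i\mathbf z_i^\top$ and $h_i=\mathbf z_i^\top\mathbf H^\dagger\mathbf z_i$. Then $\sum_ih_i=\operatorname{rank}\mathbf H\le m$.

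Let $\mathbf u$ and $\mathbf u_i$ minimize $\sum_j\ell_j$ and $\sum_{j\ne i}\ell_j$ over $\mathbb B\cap\mathbb S_k$. With $\|\mathbf v\|_{\mathbf H}^2=\mathbf v^\top\mathbf H\mathbf v$,

$$\frac\lambda2\|\mathbf u_i-\mathbf u\|_{\mathbf H}^2\le\sum_j\big(\ell_j(\mathbf u_i)-\ell_j(\mathbf u)\big)\le\ell_i(\mathbf u_i)-\ell_i(\mathbf u)\le G\sqrt{h_i}\,\|\mathbf u_i-\mathbf u\|_{\mathbf H}.$$

Hence $\ell_i(\mathbf u_i)-\ell_i(\mathbf u)\le2G^2h_i/\lambda$. Average over $i$ and take expectations. The expected risk with $n-1$ examples then exceeds the expected training loss with $n$ examples by at most $2G^2m/(\lambda n)$. The value $L(\mathbf w_k)$ lies between these two quantities. Taking $n=N+1$ bounds the mean of the first bracket, and taking $n=N$ bounds the mean of the second. □

**Lemma 2.** $\mathbb E(L-\hat L)(\hat{\mathbf w}_\tau)\le C\rho+\mathbb E\max_k(2\xi_k-\Delta_k)$.

*Proof.* Let

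$$Y=(L-\hat L)(\hat{\mathbf w}_\tau)-(L-\hat L)(\mathbf w_1)=E_{\hat k}+\xi_{\hat k}.$$

Its mean is the left side of the lemma. Since $\hat L(\hat{\mathbf w}_\tau)\le\hat L(\mathbf w_1)$, we have $Y\ge L(\hat{\mathbf w}_\tau)-L(\mathbf w_1)\ge\Delta_{\hat k}$. Therefore

$$Y\le2Y-\Delta_{\hat k}\le2\sum_kE_k+\max_k(2\xi_k-\Delta_k).$$

Apply Lemma 1 and (6). □

### A.2 THE GAIN FROM A TILT

**Lemma 3.** *With the expectation taken over the tilt,*

$$\mathbb E\min_{U(\mathcal S')}L\le L(\mathbf w_1)-\Gamma/2+(G+\beta)\rho.$$

*Proof.* Write $\mathbf w_k=\mathbf S_k\mathbf v_k$ and $\mathbf b_k=(\mathbf S_k'-\mathbf S_k)\mathbf v_k$. Then $\mathbf b_k\perp\mathbf w_k$ and $\mathbb E\|\mathbf b_k\|^2\le t^2Km=\rho$. The variables

$$X_k=\nabla L(\mathbf w_k)^\top\mathbf b_k=t\sum_l(\mathbf S_l^\top\mathbf g_k)^\top\mathbf Z_{kl}\mathbf v_k$$

are independent centered Gaussians with variances $t^2s_k^2$.

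Let $\mathbf w_k'$ be the projection of $\mathbf w_k+\mathbf b_k$ onto $\mathbb B$. This projection is a rescaling, so $\mathbf w_k'\in U(\mathcal S')$. It is nonexpansive, so $\|\mathbf w_k'-\mathbf w_k\|\le\|\mathbf b_k\|$. By orthogonality,

$$\|\mathbf w_k'-\mathbf w_k-\mathbf b_k\|\le\sqrt{1+\|\mathbf b_k\|^2}-1\le\tfrac12\|\mathbf b_k\|^2.$$

Smoothness now gives $L(\mathbf w_k')\le L(\mathbf w_k)+X_k+\frac{G+\beta}2\|\mathbf b_k\|^2$. For any $k\ge2$, taking the better of $\mathbf w_1'$ and $\mathbf w_k'$ yields

$$\min_{U(\mathcal S')}L\le L(\mathbf w_1)+X_1-(X_1-X_k-\Delta_k)_++\frac{G+\beta}2\big(\|\mathbf b_1\|^2+\|\mathbf b_k\|^2\big).$$

The variable $W=X_1-X_k$ is a centered Gaussian with standard deviation $\sigma\ge t\max\{s_1,s_k\}$. Thus

$$\mathbb E(W-\Delta_k)_+\ge\mathbb E\big[(W-\Delta_k)\mathbf 1\{W>0\}\big]\ge\frac\sigma{\sqrt{2\pi}}-\frac{\Delta_k}2\ge\frac12\Big(\frac\sigma2-\Delta_k\Big).$$

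The left side is also nonnegative. Choose the $k$ that attains $\Gamma$ and take expectations. □

### A.3 THE COST OF SELECTION

**Lemma 4.** $\mathbb E\max_k(2\xi_k-\Delta_k)\le C\sqrt{\rho(\rho+\Gamma)}$.

*Proof.* **Step 1: distances between candidates.** We claim that, whenever $\|\mathbf w_l\|\le\|\mathbf w_j\|$,

$$\frac\lambda2\|\mathbf w_l-\mathbf w_j\|_\tau^2\le\Delta_l+\|\mathbf w_j\|\,\|\mathbf P_l\mathbf g_j\|.\tag{7}$$

By strong convexity, the left side is at most $\Delta_l-\Delta_j-\nabla L(\mathbf w_j)^\top(\mathbf w_l-\mathbf w_j)$. We have

$$\nabla L(\mathbf w_j)^\top(\mathbf w_l-\mathbf w_j)=\nabla L(\mathbf w_j)^\top(\mathbf P_j\mathbf w_l-\mathbf w_j)+(\mathbf P_l\mathbf g_j)^\top\mathbf w_l.$$

The first term is nonnegative, because $\mathbf P_j\mathbf w_l\in\mathbb B\cap\mathbb S_j$ and $\mathbf w_j$ minimizes $L$ on this convex set. The second is at least $-\|\mathbf P_l\mathbf g_j\|\|\mathbf w_j\|$. This proves (7).

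**Step 2: noise among near-ties.** Let $u_0=\rho+\Gamma$. For $u\ge u_0$, put

$$I(u)=\{k:\Delta_k\le u\},\qquad M(u)=\max_{k\in I(u)}\xi_k.$$

Since $1\in I(u)$ and $\xi_1=0$, we have $M(u)\ge0$. We claim that

$$\mathbb EM(u)^4\le Cu^2\rho^2.\tag{8}$$

If $I(u)=\{1\}$, then $M(u)=0$. Otherwise, let $j\in I(u)$ maximize $\|\mathbf w_j\|$. Apply the definition of $\Gamma$ with $k=j$ if $j\ne1$, and with any other $k\in I(u)$ if $j=1$. In both cases $ts_j\le2(\Gamma+u)\le4u$. Squaring (7), summing and using (6),

$$\sum_{l\in I(u)}\|\mathbf w_l-\mathbf w_j\|_\tau^4\le\frac8{\lambda^2}\big(Ku^2+s_j^2\big)\le\frac{Cu^2}{t^2}=Cu^2\rho^2N^2.$$

The difference $\xi_l-\xi_j$ is an average of $N$ i.i.d. centered variables. They are bounded by $4G$ and have variance $V\le G^2\|\mathbf w_l-\mathbf w_j\|_\tau^2$. Hence

$$\mathbb E(\xi_l-\xi_j)^4\le\frac{3V^2}{N^2}+\frac{16G^2V}{N^3}\le C\left(\frac{\|\mathbf w_l-\mathbf w_j\|_\tau^4}{N^2}+\frac1{N^4}\right).\tag{9}$$

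Since $\xi_1=0$, we have $M(u)\le2\max_{l\in I(u)}|\xi_l-\xi_j|$. Summing (9) over $l\in I(u)$ gives $\mathbb EM(u)^4\le C(u^2\rho^2+K/N^4)$. By (6), $K/N^4\le\rho^4\le u^2\rho^2$, which proves (8).

**Step 3: peeling.** Grouping the indices by the size of $\Delta_k$,

$$\max_k(2\xi_k-\Delta_k)\le2M(u_0)+\sum_{i\ge1}\big(2M(2^iu_0)-2^{i-1}u_0\big)_+.$$

For $x\ge0$ and $b>0$, we have $(x-b)_+\le x^4/b^3$. By (8), the mean of the right side is therefore at most

$$C\sqrt{u_0\rho}+C\sum_{i\ge1}\frac{\rho^2}{2^iu_0}\le C\sqrt{u_0\rho},$$

where we used $u_0\ge\rho$. □

### A.4 COMPLETING THE PROOFS

*Proof of Theorem 1.* Average Lemmas 2 and 4 over tasks and apply Jensen's inequality. This gives

$$\mathrm{gap}(\mathcal S)\le C\sqrt{\rho(\rho+\mathbb E_\tau\Gamma)}.$$

The tilt does not depend on the task. Averaging Lemma 3 therefore gives

$$\mathbb E_\tau\Gamma\le2\big(\mathcal A(\mathcal S)-\mathbb E\mathcal A(\mathcal S')\big)+2(G+\beta)\rho.$$

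Together these prove (4). □

*Proof of Corollary 1.* Here $N$ is arbitrary. Let $\mathcal S^*$ minimize $\mathcal A$, and put $e=\mathcal A(\mathcal S)-\mathcal A^*$.

- If the objective is $\mathcal A$, then $e\le\delta$.
- If it is $\mathcal R$, then $\mathcal A(\mathcal S)\le\mathcal R(\mathcal S^*)+\delta\le\mathcal A^*+C_0\rho+\delta$.
- If it is $\hat{\mathcal R}$, then $\mathcal A(\mathcal S)\le\hat{\mathcal R}(\mathcal S)+\mathrm{gap}(\mathcal S)\le\mathcal A^*+\delta+\mathrm{gap}(\mathcal S)$.

In each case, $e\le\delta+C_0\sqrt{\rho(\rho+e)}$, which implies $e\le2\delta+C\rho$. Consequently $C_0\sqrt{\rho(\rho+e)}\le C(\rho+\sqrt{\rho\delta})$. This bounds both $\mathrm{gap}(\mathcal S)$ and $e-\delta$. Finally, $\mathcal R(\mathcal S)\le\mathcal A^*+e+\mathrm{gap}(\mathcal S)$. □

## B PROOF OF THEOREM 2

We use a standard two-point testing bound.

**Lemma 5.** *Let $\mathbf x$ be uniform on two points and $y\in\{-2,2\}$. Consider two tasks whose conditional label means at these points are $(\mu+\varepsilon,\mu-\varepsilon)$ and $(\mu-\varepsilon,\mu+\varepsilon)$. If $0<\varepsilon\le\mu\le1/2$ and $\varepsilon\le1/(2\sqrt N)$, then the two error probabilities of any test based on $N$ examples sum to at least $1/2$.*

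*Proof.* The conditional probabilities of $y=2$ lie in $[1/2,3/4]$ and differ by $\varepsilon/2$ between the tasks. The KL divergence per example is thus at most $(\varepsilon/2)^2/(3/16)=4\varepsilon^2/3$. By Pinsker's inequality, the total variation distance between the two samples is at most $\sqrt{2N\varepsilon^2/3}\le1/2$. □

*Proof of Theorem 2.* **Step 1: the tasks.** Put $D=Km$ and

$$a=\frac1{24}\min\Big\{1,\big(D/\sqrt N\big)^{1/3}\Big\},\qquad\varepsilon=\frac1{48\sqrt N}.$$

Then $\varepsilon\le a/2$, $a^3\le\varepsilon D/288$ and $a\varepsilon=\rho/1152$. The task is of each of the following types with probability $1/2$.

- *Anchor task $i$*, with $i$ uniform on $\{1,\dots,D\}$. Here $\mathbf x=\mathbf e_i$ and $y=2$.
- *Pair task $(i,j)$*, uniform over ordered pairs of distinct indices in $\{1,\dots,D\}$. Here $\mathbf x$ is uniform on $\{a\mathbf e_i,a\mathbf e_j\}$. The label mean is $2a+\varepsilon$ at $a\mathbf e_i$ and $2a-\varepsilon$ at $a\mathbf e_j$.

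With $\phi(u)=u-u^2/4$, the risk on a pair task is $2-r_{ij}(\mathbf w)$, where the *reward* is

$$r_{ij}(\mathbf w)=a^2\big(\phi(w_i)+\phi(w_j)\big)+\frac{a\varepsilon}2(w_i-w_j).$$

Let $r_0=r_{ij}(\mathbf e_i)=3a^2/4+a\varepsilon/2$ and $r_1=\max_{\mathbb B}r_{ij}$. Then $r_0\le r_1\le2a^2$ and $r_{ij}(\mathbf e_j)=r_0-a\varepsilon$.

Partition the $D$ coordinates into $K$ blocks of size $m$, and consider the corresponding coordinate subspaces. A fraction $\pi_0=(m-1)/(D-1)\le1/2$ of the pairs lie within a block, where reward $r_1$ is available. Reward $r_0$ is available on every pair, and loss $1/2$ on every anchor. Hence

$$2\mathcal A^*\le\tfrac12+2-\pi_0r_1-(1-\pi_0)r_0.\tag{10}$$

**Step 2: arbitrary subspaces.** Fix any $\mathcal S$. For $i,j\le D$, let $k(i)$ maximize $(\mathbf P_k)_{ii}$, and put

$$\alpha_i=1-(\mathbf P_{k(i)})_{ii},\qquad q_i=\sum_{k\ne k(i)}(\mathbf P_k)_{ii},\qquad\gamma_{ij}=|(\mathbf P_{k(i)})_{ij}|,\qquad\bar\alpha=\frac1D\sum_i\alpha_i.$$

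Every $\mathbf w\in U(\mathcal S)$ has $w_i\le\sqrt{1-\alpha_i}\le1-\alpha_i/2$. The average loss on the anchors is therefore at least $1/2+\bar\alpha/2$.

Since $\sum_k\operatorname{tr}\mathbf P_k=D$, we have $\sum_iq_i\le D\bar\alpha$. Since $\mathbf P_{k(i)}$ is an orthogonal projector, $\sum_{j\ne i}\gamma_{ij}^2\le\alpha_i(1-\alpha_i)\le\alpha_i$. Define

$$\zeta_{ij}=\gamma_{ij}+\gamma_{ji}+5(q_i+q_j).$$

By Cauchy–Schwarz and $D-1\ge D/2$, its average over ordered pairs satisfies

$$\bar\zeta\le2\sqrt{2\bar\alpha/D}+10\bar\alpha.\tag{11}$$

Call a pair *split* if $k(i)\ne k(j)$. For each $k$, we have $\sum_{i:k(i)=k}(1-\alpha_i)\le m$, so at most $m+D\bar\alpha$ indices have $k(i)=k$. The fraction $\pi$ of pairs that are not split thus satisfies

$$\pi\le\frac{m-1+D\bar\alpha}{D-1}\le\pi_0+2\bar\alpha.\tag{12}$$

**Step 3: a split pair forces a test.** Fix a split pair $\{i,j\}$ and a model $\mathbf w\in\mathbb B\cap\mathbb S_k$. Suppose first that $k\ne k(j)$, so that $\|\mathbf P_k\mathbf e_j\|^2\le q_j$. From

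$$w_j=w_i(\mathbf P_k)_{ij}+(\mathbf w-w_i\mathbf e_i)^\top\mathbf P_k\mathbf e_j,\qquad\|\mathbf w-w_i\mathbf e_i\|^2\le2(1-w_i),$$

we obtain

$$|w_j|\le|(\mathbf P_k)_{ij}|+\sqrt{2(1-w_i)q_j}\le|(\mathbf P_k)_{ij}|+4q_j+\frac{1-w_i}8.$$

The entry $|(\mathbf P_k)_{ij}|$ equals $\gamma_{ij}$ if $k=k(i)$, and is at most $\sqrt{q_iq_j}$ otherwise. Thus $|w_j|\le\zeta_{ij}+(1-w_i)/8$.

Now use $\phi(w_i)\le\phi(1)-(1-w_i)/2$, $\phi(w_j)\le|w_j|$ and $\varepsilon\le a/2$. For both $r=r_{ij}$ and $r=r_{ji}$,

$$r(\mathbf w)-r(\mathbf e_i)\le a^2\Big(-\frac{1-w_i}4+\frac54|w_j|\Big)\le\frac54a^2\zeta_{ij}.$$

If instead $k=k(j)$, then $k\ne k(i)$, and the same bound holds with $\mathbf e_j$ in place of $\mathbf e_i$.

The learner's output can therefore be rounded to $\mathbf e_i$ or $\mathbf e_j$, by the same rule for both tasks, with a loss in reward of at most $\frac54a^2\zeta_{ij}$. The rounded output is a test between the tasks $(i,j)$ and $(j,i)$. By Lemma 5 with $\mu=2a$, the learner's expected reward, averaged over these two tasks, is at most

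$$r_0-\frac{a\varepsilon}4+\frac54a^2\zeta_{ij}.$$

**Step 4: summation.** On the other pairs the reward is at most $r_1$. Use (11), (12) and $0\le r_1-(r_0-a\varepsilon/4)\le2a^2$. The average reward over all pair tasks is at most

$$\pi r_1+(1-\pi)\Big(r_0-\frac{a\varepsilon}4\Big)+\frac54a^2\bar\zeta\le\pi_0r_1+(1-\pi_0)r_0-\frac{a\varepsilon}8+17a^2\bar\alpha+4a^2\sqrt{\bar\alpha/D}.$$

Combine this with the anchor loss and (10). Since $17a^2\le1/4$,

$$2\big(\mathbb EL_\tau(\tilde{\mathbf w})-\mathcal A^*\big)\ge\frac{a\varepsilon}8+\frac{\bar\alpha}4-4a^2\sqrt{\frac{\bar\alpha}D}\ge\frac{a\varepsilon}8-\frac{16a^4}D\ge\frac{a\varepsilon}{16}.$$

The excess risk is thus at least $a\varepsilon/32=\rho/36864$. Finally, a minimizer of $\hat{\mathcal R}$ or $\mathcal A$ satisfies $\hat{\mathcal R}(\mathcal S)\le\mathcal A^*$, which gives the claim about the gap. □

## C PROOF OF THEOREM 3

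*Proof.* (i) Let $\boldsymbol\Sigma=\mathbb E\,\mathbf x\mathbf x^\top$, so that $L_\tau(\mathbf w)=L_\tau(\mathbf w_\tau)+\frac12\|\mathbf w-\mathbf w_\tau\|_{\boldsymbol\Sigma}^2$. The optimal centroids $\boldsymbol\omega_1,\dots,\boldsymbol\omega_K$ in $\mathbb B$ are also optimal in $\mathbb R^d$. Indeed, replacing any centroid by the mean of $\mathbf w_\tau$ over its cell puts it in $\mathbb B$ without increasing the oracle risk.

Assign each task to a best centroid. Let $V_k$ be the resulting cell of $\boldsymbol\omega_k$, and let $p_k$ be its probability. Fix $k\ne l$, and put

$$h=\|\boldsymbol\omega_k-\boldsymbol\omega_l\|_{\boldsymbol\Sigma},\qquad\Delta=L_\tau(\boldsymbol\omega_l)-L_\tau(\boldsymbol\omega_k),\qquad\xi=(L_\tau-\hat L_\tau)(\boldsymbol\omega_l)-(L_\tau-\hat L_\tau)(\boldsymbol\omega_k).$$

The proof of Lemma 2, with all $E_k=0$, bounds the gap by the sum over $k\ne l$ of $\mathbb E[\mathbf 1_{V_k}(2\xi-\Delta)_+]$. It suffices to bound each term by $Cp_k/N$. If $h^2\le1/N$, this follows from (9), since $\Delta\ge0$ on $V_k$.

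Suppose that $h^2>1/N$. We derive a boundary estimate of the type in Levrard (2018, Proposition 4). The function $Q(s)=L_\tau(\boldsymbol\omega_k+s(\boldsymbol\omega_k-\boldsymbol\omega_l))$ satisfies

$$Q(s)-Q(0)=s\Big(\frac{h^2}2-\Delta\Big)+\frac{s^2h^2}2,\qquad Q(s)-Q(-1)=(1+s)\Big(\frac{sh^2}2-\Delta\Big).$$

By optimality, $\mathbb E[\mathbf 1_{V_k}(Q(s)-Q(0))]\ge0$ for all real $s$, so its linear term vanishes. Now move $\boldsymbol\omega_k$ by some $s>0$, and let the tasks in $V_k$ switch to $\boldsymbol\omega_l$ when this helps. Optimality gives

$$0\le\frac{p_ks^2h^2}2-(1+s)\,\mathbb E\Big[\mathbf 1_{V_k}\Big(\frac{sh^2}2-\Delta\Big)_+\Big].$$

Taking $s=4u/h^2$ yields $\Pr(\tau\in V_k,\ \Delta\le u)\le8p_ku/h^2$ for all $u>0$.

Let $v=h/\sqrt N$. For $\tau\in V_k$, inequality (9) gives $\mathbb E[(2\xi-\Delta)_+\mid\tau]\le C\min\{v,v^4/\Delta^3\}$. Split according to $\Delta\le v$ and $2^{i-1}v<\Delta\le2^iv$ for $i\ge1$. Then

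$$\mathbb E[\mathbf 1_{V_k}(2\xi-\Delta)_+]\le C\sum_{i\ge0}\frac v{8^i}\cdot\frac{p_k2^iv}{h^2}\le\frac{Cp_k}N.$$

(ii) Use the inputs and labels of (5). Let $a=N^{-1/6}/24$ and $\varepsilon=N^{-1/2}/48$, so that $\varepsilon\le a/2$ and $a^3=\varepsilon/288$. Let $\mathbf w_\tau$ be uniform on

$$\mathbf e_1,\qquad\mathbf e_2,\qquad(a+\varepsilon,a-\varepsilon),\qquad(a-\varepsilon,a+\varepsilon).$$

Let $F$ be the sum over these four tasks of $\mathbb E\|\tilde{\mathbf w}-\mathbf w_\tau\|^2$. The oracle for the coordinate axes has sum $2(a-\varepsilon)^2$. By (5), the excess risk is at least $(F-2(a-\varepsilon)^2)/16$.

Given two lines, let $\theta\in[0,\pi/2]$ be the larger of the angles from $\mathbf e_1$ and $\mathbf e_2$ to their nearest lines. The first two tasks contribute at least $\sin^2\theta\ge\theta^2/3$ to $F$. If $\theta\ge\pi/4$, then $F\ge1/2\ge2(a-\varepsilon)^2+a\varepsilon$.

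Otherwise the two axes have different nearest lines, each within angle $\theta$. Rotating a line by at most $\theta$ changes its squared distance to $\mathbf w$ by at most $\|\mathbf w\|^2\theta$. For the last two tasks, $\|\mathbf w_\tau\|^2\le3a^2$, and the worse axis adds $4a\varepsilon$ to the squared distance. Applying Lemma 5 with $\mu=a$ to the selected line,

$$F-2(a-\varepsilon)^2\ge\frac{\theta^2}3-6a^2\theta+2a\varepsilon\ge2a\varepsilon-27a^4\ge a\varepsilon.$$

In both cases the excess risk is at least $a\varepsilon/16=N^{-2/3}/18432$. □

## D PROOF OF THEOREM 4

*Proof.* Put $\eta=\rho^2/(6G)$. Given the current $\mathcal S$, the estimate $\hat g$ averages $n$ independent variables in $[-2G,2G]$ with mean $\mathrm{gap}(\mathcal S)$. By Hoeffding's inequality, $|\hat g-\mathrm{gap}(\mathcal S)|\le\rho$ with probability at least $1-\eta$.

Let $\nu$ be the conditional probability that the current round ends in a tilt. The conditional mean change of $\mathcal A$ in this round is $\nu(\mathbb E\mathcal A(\mathcal S')-\mathcal A(\mathcal S))$. There are two cases.

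- If $\mathrm{gap}(\mathcal S)>2C_0\rho$, then (4) shows that the change is at most $-\nu\rho$.
- Otherwise $\nu\le\eta$, and the change is at most $2G\nu\le-\nu\rho+3G\eta\le-\nu\rho+\rho/2$.

Let $J$ be the number of rounds. Let $\mathcal S_r$ be the subspaces after $r$ rounds, held fixed after termination. Summing the mean changes,

$$-2G\le\mathbb E\mathcal A(\mathcal S_r)-\mathcal A(\mathcal S_0)\le\sum_{i=1}^r\Big(-\rho\Pr(J\ge i+1)+\frac\rho2\Pr(J\ge i)\Big)\le\rho-\frac\rho2\sum_{i=1}^r\Pr(J\ge i).$$

Letting $r\to\infty$ gives $\mathbb EJ\le2+4G/\rho\le6G/\rho$. This proves the bounds on rounds and tasks. By bounded convergence, the output satisfies $\mathbb E\mathcal A(\mathcal S)\le\mathcal A(\mathcal S_0)+\rho$.

The probability that some executed round has estimation error above $\rho$ is at most $\eta\,\mathbb EJ\le\rho$. Outside this event, the output has gap at most $(2C_0+2)\rho$. Since the gap never exceeds $2G$,

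$$\mathbb E\,\mathrm{gap}(\mathcal S)\le(2C_0+2+2G)\rho.$$

The risk bound follows from $\mathcal R\le\mathcal A+\mathrm{gap}$. □
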